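# Difference-in-Differences for Ordinal Outcomes: Identification by a Change of Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamauchi (2020) identifies the counterfactual distribution of an ordinal outcome from a latent location-scale model and a distributional parallel trends assumption. The original proof composes and inverts distribution functions, and separate lemmas connect its conclusion to the data. In this note, I obtain the result by a change of units. When each group is standardized by its own baseline mean and standard deviation, the assumption says that two random variables have the same distribution. The identification formulas are the equality of their means and of their standard deviations. The argument uses no lemma and gives a formula free of the cutoffs for any number of categories. I also show that the invertibility implicit in the original result can be weakened to an overlap condition, but cannot simply be dropped.

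**Keywords:** Difference-in-differences, identification, location-scale family, ordinal outcome

## 1 Introduction

The difference-in-differences (DID) design uses the change in a control group to infer how a treated group would have evolved without treatment. Ordered categories cannot be subtracted, so ordinal outcomes require another notion of change. Yamauchi (2020) measures change by the ranks of a latent continuous variable. The main result of that paper, its Proposition 1, identifies the location and scale of the counterfactual latent variable, and hence the counterfactual probability of every category.

In this note, I give a simpler proof of that result. Ranks do not depend on units, so each group may be measured in units of its own. I choose them so that the two groups start from the same distribution. Groups that start alike and undergo the same change in ranks must end alike, and this is the proposition.

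The argument draws on the literature on non-linear DID. The identifying restriction is the changes-in-changes restriction of Athey and Imbens (2006) with group and time interchanged, a reversal those authors also discuss. Sofer et al. (2016) use standardized outcomes in a location-scale generalization of DID. Gutknecht and Liu (2026) derive location and scale restrictions for ordered outcomes under the changes-in-changes model in its usual orientation.

The ingredients themselves are classical. The invariance I use is that of the P–P plot (e.g., Holmgren, 1995). Matching ranks within a location-scale family amounts to matching standard scores, a familiar fact in test equating (Kolen and Brennan, 2014). The straight line behind Proposition 2 is, for normal variables, the binormal ROC curve on probit axes (Dorfman and Alf, 1969; see also Ho and Reardon, 2012). My contribution is to use these ideas to shorten the proof and clarify its scope. The proofs do not rely on any result from these works.

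Section 2 reviews the existing proof. Section 3 states the assumptions and results, and Section 4 concludes. Appendix A contains the proofs, while Appendices B and C treat latent variables without full support.

## 2 The Existing Proof of Identification

### 2.1 The original argument

The only earlier proof of the proposition that I know is in Appendix A of Yamauchi (2020). It writes out the latent distribution and quantile functions and composes them to obtain the control group's change in ranks. It then inverts the identifying restriction, substitutes that expression into the treated group's baseline quantile function, cancels, and collects coefficients.

That calculation relates latent parameters to one another. To reach the observed data, the paper fixes two cutoffs and appeals to a non-linear system of integral equations (Lemma 1). A second system (Lemma 2) is then used to argue that the choice of cutoffs is immaterial (Lemma 3). All three lemmas are stated for three categories.

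### 2.2 What can be removed

The original calculation is already short, so the saving at that step is modest in length. I replace it with a symmetry argument in which no latent quantile function is computed. The larger saving is in the passage to the data, where one linear identity replaces the three lemmas.

One ingredient remains. The original proof cancels $F_U^{-1}\circ F_U$ at arbitrary real arguments, where $F_U$ is the standardized latent distribution function. It therefore takes $F_U$ to be strictly increasing on $\mathbb R$, as it is in the paper's normal, logistic and $t$ examples. Section 3 adopts the same convention. Appendix B relaxes it, and Appendix C shows that the proposition is false if nothing takes its place.

## 3 The Proposed Argument

### 3.1 The setup

Consider groups $d\in\{0,1\}$, periods $t\in\{0,1\}$, and an outcome in $\{0,\dots,J-1\}$ with $J\ge3$. Units with $D_i=1$ are treated between the two periods. Write $\sim$ for equality in distribution, and let $Y_{dt}\sim Y_{it}(0)\mid D_i=d$ be the untreated potential outcome in cell $(d,t)$.

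The data reveal the distributions of $Y_{00}$, $Y_{01}$ and $Y_{10}$, and I call these cells *observed*. The treatment effect on category $j$ is

$$
\zeta_j=\mathbb P(Y_{i1}(1)=j\mid D_i=1)-\mathbb P(Y_{11}=j).
$$

Only its second term requires an identification argument.

### 3.2 Identification

The three assumptions are those of Yamauchi (2020).

**Assumption 1** (Index model). There are real latent variables $Y^*_{dt}$ and common cutoffs $-\infty=\kappa_0<\kappa_1<\dots<\kappa_J=\infty$ such that $Y_{dt}=j$ exactly when $\kappa_j\le Y^*_{dt}<\kappa_{j+1}$.

**Assumption 2** (Location-scale family). In every cell, $Y^*_{dt}\sim\mu_{dt}+\sigma_{dt}U$ with $\sigma_{dt}>0$. The variable $U$ has mean $0$, variance $1$, and a known continuous distribution function $F_U$.

**Assumption 3** (Distributional parallel trends). Let $F_{dt}$ be the distribution function of $Y^*_{dt}$, and put $q_d=F_{d0}\circ F_{d1}^{-1}$. Then $q_1=q_0$ on $(0,1)$.

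As explained in Section 2.2, $F_U$ is strictly increasing until Appendix B. As in the original paper, the origin and unit of the latent scale are set by fixing $\kappa_1$ and $\kappa_2$.

**Proposition 1** (Identification of the Counterfactual Distribution; Yamauchi, 2020). Under Assumptions 1–3, $Y^*_{11}\sim\mu_{11}+\sigma_{11}U$ with

$$
\mu_{11}=\mu_{10}+\frac{\sigma_{10}}{\sigma_{00}}(\mu_{01}-\mu_{00}),
\qquad
\sigma_{11}=\frac{\sigma_{10}\sigma_{01}}{\sigma_{00}},
\tag{3.1}
$$

and, for $j=0,\dots,J-1$,

$$
\mathbb P(Y_{i1}(0)=j\mid D_i=1)
=F_U\!\left(\frac{\kappa_{j+1}-\mu_{11}}{\sigma_{11}}\right)
-F_U\!\left(\frac{\kappa_{j}-\mu_{11}}{\sigma_{11}}\right).
\tag{3.2}
$$

Every quantity in these formulas is determined by the observed cells.

The proof, given in Appendix A, shows that Assumption 3 is another way of writing

$$
\frac{Y^*_{11}-\mu_{10}}{\sigma_{10}}\ \sim\ \frac{Y^*_{01}-\mu_{00}}{\sigma_{00}}.
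$$

This equivalence uses the location-scale assumption only in period $0$.

The same change of units eliminates the cutoffs. For the observed cells, define the known numbers

$$
z_{dt}(j)=F_U^{-1}\big(\mathbb P(Y_{dt}<j)\big),\qquad j=1,\dots,J-1.
$$

**Proposition 2** (A Formula without Cutoffs). Under Assumptions 1–3, for $j=1,\dots,J-1$,

$$
\mathbb P(Y_{11}<j)=F_U\!\left(z_{01}(1)+\frac{z_{01}(2)-z_{01}(1)}{z_{00}(2)-z_{00}(1)}\,\big\{z_{10}(j)-z_{00}(1)\big\}\right).
\tag{3.3}
$$

In particular, the effects $\zeta_j$ do not depend on the values chosen for $\kappa_1$ and $\kappa_2$.

### 3.3 Estimation

Substituting sample proportions in (3.3) gives an estimator that requires no optimization. Suppose $J=3$ and every category occurs in each observed cell of the sample. The estimator then equals the two-step likelihood estimator of Yamauchi (2020). Indeed, solving $\kappa_j=\mu_{dt}+\sigma_{dt}\widehat z_{dt}(j)$ for $j=1,2$ gives the only parameters that reproduce a cell's sample proportions, and these proportions uniquely maximize its multinomial likelihood. The second step imposes (3.1), so Proposition 2 applies to the fitted model. For $J>3$ the two estimators generally differ.

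## 4 Concluding Remarks

In the latent location-scale model, distributional parallel trends says that the two groups have the same untreated period-$1$ distribution in their own baseline units. The identification formulas record its mean and standard deviation. This note concerns identification only, and I have not revisited the equivalence test or the empirical analysis of the original paper.

# Appendix

## A Proofs of Propositions

*Proof of Proposition 1.* Let $Z_d=(Y^*_{d1}-\mu_{d0})/\sigma_{d0}$, and let $Q_d$ be its quantile function. By definition, $q_d(v)$ is the probability that $Y^*_{d0}$ is at most the $v$-quantile of $Y^*_{d1}$. Applying the increasing map $y\mapsto(y-\mu_{d0})/\sigma_{d0}$ to both variables preserves this probability, so

$$
q_d=F_U\circ Q_d. \tag{A.1}
$$

Since $F_U$ is one-to-one, Assumption 3 says that $Q_1=Q_0$, that is, $Z_1\sim Z_0$. Equating means and standard deviations gives

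$$
\frac{\mu_{11}-\mu_{10}}{\sigma_{10}}=\frac{\mu_{01}-\mu_{00}}{\sigma_{00}},
\qquad
\frac{\sigma_{11}}{\sigma_{10}}=\frac{\sigma_{01}}{\sigma_{00}},
$$

which is (3.1).

By Assumptions 1 and 2, $\mathbb P(Y_{dt}<j)=F_U\big((\kappa_j-\mu_{dt})/\sigma_{dt}\big)$. In cell $(1,1)$, taking differences gives (3.2). In an observed cell, the same identity reads

$$
\kappa_j=\mu_{dt}+\sigma_{dt}\,z_{dt}(j). \tag{A.2}
$$

As $z_{dt}(1)<z_{dt}(2)$, the cases $j=1,2$ determine $\mu_{dt}$ and $\sigma_{dt}$. The other cases determine the remaining cutoffs. ∎

*Proof of Proposition 2.* Define $z_{11}(j)$ by (A.2), so that $\mathbb P(Y_{11}<j)=F_U(z_{11}(j))$. Let $a$ and $b>0$ be the common mean and standard deviation of $Z_0$ and $Z_1$. Equating (A.2) across the two periods gives

$$
z_{d0}(j)=a+b\,z_{d1}(j),\qquad d=0,1.
$$

The control group's points $j=1,2$ determine this line. Solving for $z_{11}(j)$ gives the argument of $F_U$ in (3.3). ∎

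## B Extensions

I now allow any continuous $F_U$, with inverses read as $F^{-1}(v)=\inf\{y:F(y)\ge v\}$. Call a number $p\in(0,1)$ *regular* if $F_U$ takes the value $p$ exactly once. When the support of $U$ is an interval, every $p\in(0,1)$ is regular.

**Proposition 3** (Identification without Full Support). Suppose Assumptions 1–3 hold, with $F_U$ not necessarily strictly increasing.

1. If $q_0(v)$ is regular for two values of $v\in(0,1)$, then (3.1) and (3.2) hold.
2. If $\mathbb P(Y_{dt}<j)$ is regular for every observed cell and $1\le j\le J-1$, then all conclusions of Propositions 1 and 2 hold.
3. Suppose the support of $U$ is an interval. If the supports of $Y^*_{00}$ and $Y^*_{01}$ share an interior point, then (3.1) and (3.2) hold. Otherwise, $\mu_{11}$ is not identified.

*Proof.* (1) Equation (A.1) did not use strict monotonicity of $F_U$, so $Q_1(v)=Q_0(v)$ at the two given values. We have $Q_d(v)=a_d+b_dF_U^{-1}(v)$, where $a_d$ and $b_d$ are the mean and standard deviation of $Z_d$. Continuity of $F_U$ makes $F_U^{-1}$ one-to-one. The lines $u\mapsto a_d+b_du$ thus agree at two points, so $a_1=a_0$ and $b_1=b_0$. Equations (3.1) and (3.2) follow as before.

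(2) Put $v_j=\mathbb P(Y_{01}<j)$ for $j=1,2$. Regularity gives $F_{01}^{-1}(v_j)=\kappa_j$. Hence $v_1\ne v_2$, and $q_0(v_j)=\mathbb P(Y_{00}<j)$ is regular, so part 1 applies. Regularity also gives (A.2) in the observed cells. The rest of Appendix A is unchanged.

(3) If the supports share an interior point, they share an open interval. Any two points $y$ in it give distinct values $v=F_{01}(y)$ with $q_0(v)=F_{00}(y)\in(0,1)$, so part 1 applies.

Otherwise, the support of $Z_0$ lies on one side of the support of $U$. If it lies above, then $q_0\equiv1$ on $(0,1)$ by (A.1). Taking $Z_1\sim Z_0+c$ gives $q_1\equiv1$ for every $c\ge0$. These choices satisfy all three assumptions and leave the observed cells unchanged, but give different values of $\mu_{11}$. If the support lies below, take $c\le0$, for which $q_1\equiv q_0\equiv0$. ∎

## C Disjoint Supports: An Example

The failure in Proposition 3 can affect the category probabilities themselves. Let $U$ be uniform on $[-\sqrt3,\sqrt3]$. Take $J=3$, $(\kappa_1,\kappa_2)=(0,4)$, all $\sigma_{dt}=1$, and

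$$
\mu_{00}=\mu_{10}=0,\qquad \mu_{01}=4,\qquad \mu_{11}\in\{4,6\}.
$$

Since $4>2\sqrt3$, each group's period-$1$ support lies above its period-$0$ support. Thus $q_0=q_1\equiv1$ on $(0,1)$ for both values of $\mu_{11}$, and the observed cells are the same in the two models. Yet the distribution of $Y_{11}$ is $(0,\tfrac12,\tfrac12)$ when $\mu_{11}=4$ and $(0,0,1)$ when $\mu_{11}=6$. Continuity of $F_U$ alone therefore does not suffice for Proposition 1.
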